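\documentclass[reqno]{amsart}
\usepackage{amssymb,hyperref}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\Z}{{\mathbb{Z}}}
\newcommand{\V}{{\mathcal{V}}}
\newcommand{\A}{{\mathfrak{A}}}
\newcommand{\one}{{\mathbf{1}}}
\newcommand{\dist}{\operatorname{dist}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Tonelli's theorem with delay]{Tonelli's partial regularity theorem for a variational problem with lags and a completely monotone memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study variational problems whose Lagrangian reads the past through a compact set $S\ni 0$ of constant lags and through a completely monotone kernel. The Lagrangian is $C^1$ in the history and the velocity, strictly convex and superlinear in the velocity, and has no prescribed upper growth. We prove that the minimizers of all such problems are $C^1$ on an open set of full measure if and only if $S$ is countable, $0$ is isolated in $S$, and the number of decay rates of the kernel in $[R,2R+1]$ is bounded independently of $R$. Otherwise, for some $C^\infty$ Lagrangian, there is an interval on which every minimizer is nowhere locally Lipschitz.
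\end{abstract}
\maketitle

\noindent{\bf MSC2020:} 49N60, 49K21, 34K38, 41A17.

\section{Introduction}

Let $0<r<T$. This paper deals with the delay variational problem
\[
(P)
\left\{
\begin{array}{cl}
{\rm Minimize} & J(x) := \int_0^T F(t,x_t, x'(t))\, dt\\
{\rm over} & x \in C^0([- r,T], \R^n), \text{ absolutely continuous on } [0,T],\\
{\rm with} & x_0 = \psi,\ x(T) = \zeta.
\end{array}
\right.
\]
The continuous past $\psi$ and the endpoint $\zeta$ are given, and $x_t$ is the history $\theta\mapsto x(t+\theta)$, $-r\le\theta\le 0$.

Blot and Kon\'e \cite{BK} obtained the Euler-Lagrange equation of this problem in the class $C^1$; for a single lag see \cite{Hu}. The direct method, however, provides only absolutely continuous solutions. Without delay, existence theory and necessary conditions are linked by the partial regularity theorem of Tonelli \cite{To}: a solution is $C^1$, and satisfies the Euler-Lagrange equation, on an open set of full measure. This theorem needs no upper bound on the growth of the Lagrangian.

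Our purpose is to decide for which memories Tonelli's theorem survives. We treat the Lagrangians which depend on $x_t$ through
\[
x(t-s)\quad (s\in S)\qquad\text{and}\qquad \int_0^r k(s)\,x(t-s)\,ds ,
\]
where $S\subset[0,r]$ is compact, $0\in S$, and $k(s)=\int e^{-\lambda s}d\mu(\lambda)$ is completely monotone. The choice $S=[0,r]$ gives the general functionals of \cite{BK}. Let $\Lambda$ be the support of $\mu$. Under the differentiability assumptions of \cite{BK}, strict convexity and superlinearity, we prove that Tonelli's theorem holds for all such Lagrangians if and only if the following three conditions are satisfied.
\begin{itemize}
\item[(C1)] $S$ is at most countable.
\item[(C2)] $0$ is an isolated point of $S$.
\item[(C3)] $\sup_{R\ge0}\#\big(\Lambda\cap[R,2R+1]\big)<\infty$.
\end{itemize}
The size of the kernel does not decide the matter. For instance, the kernels
\[
\sum_{j\ge0}2^{j/2}e^{-2^js},\qquad \sum_{j\ge1}e^{-j^2s},\qquad s^{-1/2}
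\]
are all comparable to $s^{-1/2}$ on $(0,r]$. With $S=\{0\}$, Tonelli's theorem holds for the first. For the second, which comes from the heat equation, and for the third, there is a smooth scalar problem whose unique solution is Lipschitz on no subinterval of $[0,T]$.

Without delay, Tonelli's theorem was extended to nonsmooth vector problems in \cite{CV1}; see also \cite{CKOPW}. The singular set can be nonempty \cite{BM}, and can be any closed null set \cite{Da}. The theorem fails for Lagrangians which are merely continuous \cite{GP,Gr}, whereas our counterexamples are $C^\infty$. The closest positive results that we know are those of Clarke and Vinter on higher order problems \cite{CV2} and on finite-dimensional linear control systems \cite{CV3}. They correspond to a memory with finitely many modes. Regularity for other control problems with memory is studied in \cite{CT}. Sets satisfying (C3) are called quasilacunary in the theory of M\"untz spaces \cite{GL}, where they occur in particular in embedding theorems \cite{CFT}.

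The difficulty comes from the advanced term of the Euler-Lagrange equation. A variation of $x$ on an interval changes the integrand at later times, at which $x'$ may be unbounded and the cost cannot be estimated. We therefore use variations which leave no trace in the memory. This imposes infinitely many moment conditions on a short interval. Under (C3) we can meet them with uniform bounds along a sequence of scales, whose existence rests on the divergence of $\sum 1/(m\log m)$. When (C3) fails, the same conditions make certain functions rigid.

Several of our tools are classical. Estimating exponential sums by Blaschke products and contour integrals is a method used in \cite{Ne,BE}. The quantity $\Xi_m$ of Section 5 is a variant of the Marcinkiewicz integral \cite{St}. Penalizing large velocities away from a prescribed graph is the device of \cite{BM,Da,CKOPW}.

The paper is arranged as follows. Section 2 fixes the notation and recalls some known facts. The main theorem (Theorem \ref{th31}) is stated in Section 3, with a more precise form of each implication. In Section 4 we prove Bernstein inequalities on short intervals, and in Section 5 we use them to correct moments. Section 6 establishes the regularity of the solutions, and Section 7 contains the counterexamples. The proof of Theorem \ref{th31} is completed in Section 8.

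\section{Notation and recall}

We write $\mathcal C:=C^0([-r,0],\R^n)$, with the uniform norm, and $\A$ for the set of admissible functions of $(P)$. The symbol $|\cdot|$ stands for the Euclidean norm and for the Lebesgue measure, and $\|\cdot\|_p$ for the $L^p$ norm. For subsets of $\R$ we set $X\pm Y:=\{x\pm y: x\in X,\ y\in Y\}$. Along a given $x$ we abbreviate $D_iF[t]:=D_iF(t,x_t,x'(t))$.

A \emph{local solution} of $(P)$ is an $x\in\A$ such that $J(x)<\infty$ and $J(x)\le J(y)$ for all $y\in\A$ with $\|y'-x'\|_1$ small enough.

By Bernstein's theorem, a completely monotone function on $(0,\infty)$ has the form
\[
k(s)=\int_{[0,\infty)}e^{-\lambda s}\,d\mu(\lambda)
\]
with a unique nonnegative measure $\mu$. Its \emph{decay rates} are the points of $\Lambda:=\operatorname{supp}\mu$. We allow $k=0$, in which case $\Lambda=\emptyset$. We also recall that a signed measure on $[0,\infty)$ is zero if its Laplace transform converges absolutely and vanishes on $(0,\infty)$. Both facts are in \cite{Wi}.

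\begin{lemma}\label{lem21}
Let $\Phi$ be a continuous mapping between metric spaces, $K$ a compact subset of its domain, and $\epsilon>0$. There is $\delta>0$ such that $d(\Phi(y),\Phi(z))\le\epsilon$ whenever $y\in K$ and $d(y,z)\le\delta$.
\end{lemma}

This is the Heine-Schwartz lemma, \cite[Lemma 2.3]{BK}.

\begin{lemma}\label{lem22}
Let $g\in L^1(\R,\R^n)$ and $M>0$. There is an at most countable family of disjoint intervals $B_i$ such that $\sum_i|B_i|\le\|g\|_1/M$, $\int_{B_i}|g|\le 2M|B_i|$ for all $i$, and $|g|\le M$ a.e.\ outside $\bigcup_iB_i$.
\end{lemma}

This is the Calder\'on-Zygmund decomposition, \cite[Chapter I]{St}.

\begin{lemma}\label{lem23}
For every nonempty perfect set $X\subset\R$ there is a closed null set $N\subset\R$ such that $N+X=\R$.
\end{lemma}

This is a theorem of Erd\H{o}s, Kunen and Mauldin \cite{EKM}.

\begin{lemma}\label{lem24}
Let $F$ be bounded below and convex in its third variable, with $F$ and $D_3F$ continuous. If $x^j\to x$ uniformly in $\A$ and $(x^j)'\to x'$ weakly in $L^1$, then $J(x)\le\liminf J(x^j)$.
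\end{lemma}

\begin{proof}
We may assume $F\ge0$. For every $R$, convexity gives
\[
J(x^j)\ge\int_{\{|x'|\le R\}}\Big(F(t,x^j_t,x')+D_3F(t,x^j_t,x')\cdot\big((x^j)'-x'\big)\Big)dt .
\]
By Lemma \ref{lem21}, $F(t,x^j_t,x')$ and $D_3F(t,x^j_t,x')$ converge uniformly on $\{|x'|\le R\}$. Let $j\to\infty$, and then $R\to\infty$.
\end{proof}

\section{The main result}

We call $F:[0,T]\times\mathcal C\times\R^n\to\R$ a \emph{Tonelli Lagrangian} when it has the following properties. The first three are the assumptions of \cite{BK}.
\begin{itemize}
\item[(A1)] $F$ is continuous.
\item[(A2)] The Fr\'echet differential $D_2F$ exists and is continuous with values in $\mathcal C^*$.
\item[(A3)] The differential $D_3F$ exists and is continuous.
\item[(A4)] $F(t,\phi,\cdot)$ is strictly convex, and $F(t,\phi,v)\ge\omega(|v|)$, where $\omega$ is bounded below and $\omega(s)/s\to\infty$ as $s\to\infty$.
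\end{itemize}
For such an $F$, problem $(P)$ has a solution. Indeed, the derivatives of a minimizing sequence are equi-integrable by (A4), and Lemma \ref{lem24} applies to a subsequence. We say that a Tonelli Lagrangian is \emph{smooth} when it is of class $C^\infty$, $F(t,\phi,v)\ge|v|^2/2$ and $D_3^2F\ge{\rm Id}$.

Let $S\subset[0,r]$ be compact with $0\in S$, and let $k\in L^1(0,r)$. We say that $F$ \emph{has memory} $(S,k)$ when $F(t,\phi+\eta,v)=F(t,\phi,v)$ for all $(t,\phi,v)$ and all $\eta\in\mathcal C$ such that
\begin{equation}\label{eq31}
\eta(-s)=0\quad(s\in S),\qquad \int_0^rk(s)\eta(-s)\,ds=0 .
\end{equation}
In the three theorems below, $k$ is completely monotone and integrable on $(0,r)$, and $\Lambda$ is the set of its decay rates.

\begin{theorem}\label{th31}
For each $n\ge1$ the following assertions are equivalent.
\begin{itemize}
\item[(a)] For every Tonelli Lagrangian with memory $(S,k)$ and all $\psi,\zeta$, every solution of $(P)$ is of class $C^1$ on an open subset of $(0,T)$ of full measure.
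\item[(b)] For every smooth Tonelli Lagrangian with memory $(S,k)$ and all $\psi,\zeta$, some solution of $(P)$ is locally Lipschitz on a dense open subset of $(0,T)$.
\item[(c)] Conditions {\rm (C1), (C2)} and {\rm (C3)} hold.
\end{itemize}
\end{theorem}

In the positive direction, the Lagrangian may depend on all the modes of the kernel separately.

\begin{theorem}\label{th32}
Assume {\rm (C1), (C2)} and {\rm (C3)}. Let $F$ be a Tonelli Lagrangian which depends on $\phi$ only through the values $\phi(-s)$, $s\in S$, and the integrals $\int_0^re^{-\lambda s}\phi(-s)ds$, $\lambda\in\Lambda$. Let $x$ be a local solution of $(P)$. Then $x$ is of class $C^1$ on an open set $O\subset(0,T)$ of full measure, and
\begin{equation}\label{eq32}
\int_0^T\big(D_2F[t]\cdot h_t+D_3F[t]\cdot h'(t)\big)\,dt=0
\end{equation}
for every Lipschitz function $h$ which vanishes outside a compact subinterval of $O$ and satisfies
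\begin{equation}\label{eq33}
\int e^{\lambda t}h(t)\,dt=0\qquad(\lambda\in\Lambda).
\end{equation}
\end{theorem}

When $k=0$, condition \eqref{eq33} is void, and \eqref{eq32} is the local weak form of the Euler-Lagrange equation of \cite{BK}.

\begin{theorem}\label{th33}
Let $n=1$ and $\psi=0$, and assume that one of {\rm (C1), (C2), (C3)} fails. Set $\tau:=T$ if {\rm (C2)} or {\rm (C3)} fails, and $\tau:=T-r$ otherwise. There exist $\zeta\in\R$, a smooth Tonelli Lagrangian with memory $(S,k)$, and $\bar x\in\A$ with $J(\bar x)<\infty$, such that:
\begin{itemize}
\item[(i)] $\bar x$ is Lipschitz on no subinterval of $[0,T]$;
\item[(ii)] every $x\in\A$ with $J(x)\le J(\bar x)+1$ coincides with $\bar x$ on $[0,\tau]$;
\item[(iii)] along $\bar x$ we have $D_2F[t]=0$ and $D_3F[t]=\bar x'(t)$.
\end{itemize}
\end{theorem}

When $\tau=T$, the function $\bar x$ is the unique solution, and every other admissible function costs at least one unit more. It therefore remains the unique solution after any perturbation of $F$ which is bounded by $1/(2T)$. By (iii), the Euler-Lagrange equation would say that $\bar x'$ is constant, so it holds on no interval. When $S=\{0\}$, our integrand is an ordinary $C^\infty$ function of the four real variables $t$, $x(t)$, $\int_0^rk(s)x(t-s)ds$ and $x'(t)$.

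The construction gives no upper bound for $F$ as $|v|\to\infty$. We make no claim about the necessity of (C1)--(C3) in classes of Lagrangians with restricted growth.

\section{A space of exponential sums}

In this section and the next we assume (C3). The letter $C$ denotes positive constants which depend only on the supremum in (C3). We set
\[
\V:=\operatorname{span}\{1,\ t,\ e^{\lambda t}:\lambda\in\Lambda\}.
\]
This space of entire functions is invariant under translations. We work at the scales
\[
\ell_m:=A\,m\,e^{-m},\qquad m=3,4,\dots,
\]
where the constant $A$ is fixed by the following lemma.

\begin{lemma}\label{lem41}
There is $A\ge1$, depending only on the supremum in {\rm (C3)}, with the following property. Suppose that $f(-\,\cdot)\in\V$ and $|f|\le1$ on $[0,\ell_m/2]$. Then, for complex $s\ne0$ with $|\arg s|\le\pi/6$,
\[
|f(s)|\le e^{Cm}\ \text{ if }\ |s|\le2\ell_m,\qquad\qquad |f(s)|\le C\ \text{ if }\ |s|\le 2\ell_m/m^3 .
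\]
\end{lemma}

\begin{proof}
Put $\sigma:=e^m$, $g(s):=e^{-\sigma s}f(s)$ and $\gamma:=\sup_{s\ge0}|g(s)|$. Let $\sigma_1=\sigma_2:=\sigma$, and let $\sigma_3,\dots,\sigma_q$ be the numbers $\sigma+\lambda$, where $\lambda$ runs over the positive rates occurring in $f$. The Laplace transform $\hat g$ is a rational function which vanishes at infinity. Its poles, counted with multiplicity, are among the $-\sigma_j$. Since $|\hat g(z)|\le\gamma/\operatorname{Re}z$ for $\operatorname{Re}z>0$, we have $|z\hat g(z)|\le\sqrt2\,\gamma$ for $|\arg z|\le\pi/4$.

The function $\xi:=(-z)^{2/3}$ maps the complementary sector $D:=\{|\arg(-z)|<3\pi/4\}$ conformally onto the right half-plane. Set
\[
\nu_j:=\sigma_j^{2/3},\qquad \Pi(z):=\prod_{j=1}^q\frac{\xi-\nu_j}{\xi+\nu_j}.
\]
The function $z\hat g(z)\Pi(z)$ is holomorphic in $D$, continuous on $\overline D$, and has a limit at infinity. As $|\Pi|=1$ on $\partial D$, the maximum principle bounds it by $\sqrt2\,\gamma$.

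Let $z\in D$. If $|\arg z|\le3\pi/4$, then $|\arg\xi|\ge\pi/6$. If $|z|\le\sigma/3$, then $|\xi|\le\nu_j/2$. In both cases $|\xi-\nu_j|\ge\frac12\max\{|\xi|,\nu_j\}$, so that
\[
\log\Big|\frac{\xi+\nu_j}{\xi-\nu_j}\Big|
=\frac12\log\Big(1+\frac{4\nu_j\operatorname{Re}\xi}{|\xi-\nu_j|^2}\Big)
\le8\min\Big\{\frac{|z|}{\sigma_j},\frac{\sigma_j}{|z|}\Big\}^{2/3}.
\]
By (C3), at most $Cm$ indices satisfy $\sigma_j\le2\sigma$. For the others we have $\lambda\le\sigma_j\le2\lambda$, so each interval $[2^i,2^{i+1}]$ contains at most $C$ of them. Their total contribution is at most $C$, by comparison with a geometric series. We have proved that
\begin{equation}\label{eq41}
|z\hat g(z)|\le\gamma\exp\big(C+Cm\min\{1,\sigma/|z|\}^{2/3}\big)
\quad\text{if } |\arg z|\le\tfrac{3\pi}4\text{ or }|z|\le\tfrac\sigma3 .
\end{equation}

If $|\arg s|\le\pi/6$ and $|\arg(-z)|\le\pi/4$, then $\operatorname{Re}(zs)\le-|z||s|/4$. The residue theorem therefore gives
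\[
g(s)=\frac1{2\pi i}\int_\Gamma e^{zs}\hat g(z)\,dz .
\]
Here $\Gamma$ consists of the rays $\{\arg z=\pm3\pi/4,\ |z|\ge R\}$, joined by an arc of the circle $|z|=R$ which leaves all the poles on the left.

First let $s\ge1/\sigma$ be real. Take $R=\sigma/3$ and the arc which crosses the negative axis. By \eqref{eq41},
\[
|g(s)|\le\gamma\exp(C_1m-\sigma s/12),
\]
where $C_1>0$ depends only on the supremum in (C3). We fix $A:=24(C_1+1)$. Then $|g(s)|\le\gamma e^{-m}$ for $s\ge\ell_m/2$. Hence $\gamma$ is the maximum of $|g|$ on $[0,\ell_m/2]$, and $\gamma\le1$.

Now let $|\arg s|\le\pi/6$. Take $R=1/|s|$ and the arc which crosses the positive axis. Then $\int_\Gamma|e^{zs}|\,|dz|/|z|\le C$, and \eqref{eq41} yields
\[
|f(s)|\le e^{\sigma|s|}|g(s)|\le\exp\big(\sigma|s|+C+Cm\min\{1,\sigma|s|\}^{2/3}\big).
\]
Both estimates follow, because $\sigma\ell_m=Am$.
\end{proof}

For $d\ge0$ we define
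\[
\rho_m(d):=\max\big\{d/m,\ \min\{d,\ell_m/m^4\}\big\}.
\]
This function is nondecreasing, and it satisfies $d/m\le\rho_m(d)\le d$ and $\rho_m(d/2)\ge\rho_m(d)/2$. It equals $d$ for $d\le\ell_m/m^4$, and $d/m$ for $d\ge\ell_m/m^3$.

\begin{lemma}\label{lem42}
Let $\ell_m/2\le b-a\le\ell_m$, $t\in(a,b)$, $d:=\min\{t-a,b-t\}$ and $\rho:=\rho_m(d)$. For all $f\in\V$ we have
\[
\rho\,|f'(t)|+\rho^2|f''(t)|\le C\max_{[a,b]}|f| .
\]
\end{lemma}

\begin{proof}
Assume $|f|\le1$ on $[a,b]$. Put $\tilde f(s):=f(b-s)$, $L:=b-a$ and $s_0:=b-t$. By Cauchy's inequalities, it suffices to show that $|\tilde f|\le C$ on the disc of center $s_0$ and radius $\rho/8$. If $s_0\le\ell_m/m^3$, this follows from the second estimate of Lemma \ref{lem41}, applied on the disc of radius $s_0/2$.

Assume $s_0>\ell_m/m^3$. Write
\[
[\,3s_0/4,\ \min\{L,5s_0/4\}\,]=[c-l,c+l],\qquad s_0=c+ly .
\]
We have $5l/4\le c/2$. Hence, for $1\le|\eta|\le2$, the point $c+l(\eta+\eta^{-1})/2$ lies in the disc of center $c$ and radius $c/2$, where $|\tilde f|\le e^{Cm}$ by Lemma \ref{lem41}. For $|\eta|=1$ this point lies in $[0,L]$, where $|\tilde f|\le1$. By the three circles theorem, $|\tilde f|\le C$ on the filled ellipse which corresponds to $1\le|\eta|\le e^{1/m}$. The identity
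\[
|\cos(\vartheta+i/m)-y|^2=\big(\cos\vartheta-y\cosh(1/m)\big)^2+(1-y^2)\sinh^2(1/m)
\]
shows that this ellipse contains the disc of center $s_0$ and radius
\[
\frac{l\sqrt{1-y^2}}m=\frac1m\sqrt{\frac{s_0}4\min\Big\{\frac{s_0}4,L-s_0\Big\}}\ \ge\ \frac{\sqrt{s_0d}}{4m}.
\]
If $d\ge\ell_m/m^3$, this radius is at least $d/(4m)=\rho/4$. Otherwise $d=L-s_0$ and $s_0\ge\ell_m/4\ge m^2d/4$, so the radius is at least $d/8\ge\rho/8$.
\end{proof}

For two integrable functions with bounded support and values in $\R^n$, we write $g\sim\tilde g$ when $\int gf=\int\tilde gf$ for all $f\in\V$.

\begin{lemma}\label{lem43}
There is $C_*\ge1$, depending only on the supremum in {\rm (C3)}, such that the following assertions hold for every interval $I=(a,b)$ of length $\ell_m$.
\begin{itemize}
\item[(i)] For $t\in I$ and $f\in\V$ we have $|f'(t)|\le C_*\,\rho_m(\dist(t,\partial I))^{-2}\int_I|f|$.
\item[(ii)] Let $B\subset I$ be an interval such that $\rho:=\rho_m(\dist(B,\partial I))\ge4|B|>0$. For every $g\in L^1(B,\R^n)$ with $\int g=0$, there is $g^*\in L^\infty(I,\R^n)$ such that $g^*\sim g$ and
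\[
\|g^*\|_1\le C_*\frac{|B|}{\rho}\|g\|_1,\qquad \|g^*\|_\infty\le C_*\frac{|B|}{\rho^2}\|g\|_1 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $t\in I$, $0<d\le\dist(t,\partial I)$ and $\rho:=\rho_m(d)$. We apply Lemma \ref{lem42} on $[a,b-\rho/2]$, whose endpoints are at distance at least $d/2$ from $t$. By the theorems of Hahn-Banach and Riesz, there are measures $\pi_1,\pi_2$ on this interval such that
\[
f^{(j)}(t)=\int f\,d\pi_j\quad(f\in\V),\qquad \|\pi_j\|\le C\rho^{-j}.
\]
Since $\V$ is translation invariant, $f^{(j)}(t+s)=\int f(y+s)\,d\pi_j(y)$ for all $s$. With $\delta:=\rho/4$, an integration by parts gives
\[
f'(t)=\frac1\delta\int_0^\delta f'(t+s)\,ds-\int_0^\delta\Big(1-\frac s\delta\Big)f''(t+s)\,ds .
\]
Hence $f'(t)=\int Kf$ for all $f\in\V$, where
\[
K:=\pi_1*\big(\delta^{-1}\one_{[0,\delta]}\big)-\pi_2*\big((1-\cdot/\delta)\one_{[0,\delta]}\big).
\]
The function $K$ vanishes outside $[a,b-\rho/4]$, and $\|K\|_1\le C/\rho$, $\|K\|_\infty\le C/\rho^2$. This proves (i).

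For (ii), take $t:=\inf B$ and $d:=\dist(B,\partial I)$. Put $G(s):=\int_t^{t+s}g$, so that $|G|\le\|g\|_1$. For $f\in\V$,
\[
\int gf=-\int_0^{|B|}G(s)f'(t+s)\,ds=-\int_0^{|B|}G(s)\int K(y-s)f(y)\,dy\,ds .
\]
Thus $g^*(y):=-\int_0^{|B|}G(s)K(y-s)\,ds$ has the required properties.
\end{proof}

\section{The correction of the moments}

Let $(B_i)$ be an at most countable family of disjoint intervals of positive length, with $\sum|B_i|<\infty$, and let $\Omega:=\bigcup B_i$. For $a\in\R$ and $I:=(a,a+\ell_m)$ we define
\[
\Xi_m(a):=\sum_{i\,:\,B_i\cap I\ne\emptyset}\min\Big\{1,\ \frac{|B_i|}{\rho_m(\dist(B_i,\R\setminus I))}\Big\}^2 .
\]
A term is equal to $1$ when the distance is zero. We first show that $\Xi_m$ is small on average outside $\Omega$, for suitable values of $m$.

\begin{lemma}\label{lem51}
$\displaystyle\liminf_{m\to\infty}\int_{\R\setminus\Omega}\Xi_m(a)\,da=0$.
\end{lemma}

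\begin{proof}
Fix $m$ and $i$, put $\eta:=|B_i|$, and let $T_i$ be the integral over $\R\setminus\Omega$ of the term of index $i$. If $a\notin B_i$ and $I$ meets $B_i$, then $\inf B_i-\ell_m\le a\le\inf B_i$. Hence $T_i\le\ell_m$.

The values of $a$ for which an endpoint of $I$ lies in $\overline{B_i}$ form a set of measure at most $2\eta$. For the other values which contribute, the distance is $\min\{\inf B_i-a,\ a+\ell_m-\sup B_i\}$. Therefore
\[
T_i\le2\eta+2\int_0^\infty\min\{1,\eta/\rho_m(s)\}^2\,ds .
\]
Since $\rho_m(s)\ge s/m$, we obtain $T_i\le2\eta+4m\eta\le6m\eta$. Splitting the integral at $\ell_m/m^4$, we also obtain $T_i\le6\eta+2\eta^2m^6/\ell_m$, which is at most $8\eta$ when $\eta\le\ell_m/m^6$. These three bounds give
\[
\int_{\R\setminus\Omega}\Xi_m\le8\sum_i\min\{|B_i|,\ell_m\}+6m\beta_m,
\qquad \beta_m:=\sum_{\ell_m/m^6<|B_i|<\ell_m}|B_i| .
\]
The first sum tends to $0$ by dominated convergence.

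If $B_i$ occurs in $\beta_m$, then $|m-\log(A/|B_i|)|\le5\log m$. For fixed $i$, the integers $m\ge3$ with this property form a finite set. If $m_1$ is the largest, they all lie in $[m_1-10\log m_1,m_1]$. The sum of $1/\log m$ over this set is thus bounded by an absolute constant. Consequently
\[
\sum_{m\ge3}\frac{m\beta_m}{m\log m}\le C\sum_i|B_i|<\infty .
\]
As $\sum1/(m\log m)$ diverges, we have $\liminf m\beta_m=0$.
\end{proof}

We set $\epsilon_0:=(4C_*)^{-2}$. For $g\in L^1(I,\R^n)$, extended by zero, we set
\[
\|g\|_*:=\max\Big\{\|g\one_{I\setminus\Omega}\|_\infty,\ \sup_i\frac1{|B_i|}\int_{B_i}|g|\Big\}.
\]

\begin{lemma}\label{lem52}
Let $G\subset\R$ be a measurable set which contains almost all of $\R\setminus\Omega$ and satisfies $|G\cap B_i|\ge|B_i|/2$ for all $i$. Let $I=(a,a+\ell_m)$ with $\Xi_m(a)\le\epsilon_0$, and let $w\in L^1(I,\R^n)$ with $\|w\|_*<\infty$. Then there is a function $g$, vanishing a.e.\ outside $G\cap I$, such that
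\[
g\sim w,\qquad\|g\|_1\le2\|w\|_1,\qquad\|g\|_\infty\le4\|w\|_* .
\]
\end{lemma}

\begin{proof}
We keep only the $B_i$ which meet $I$. Since $\Xi_m(a)\le\epsilon_0$, they are contained in $I$, and the numbers $\rho_i:=\rho_m(\dist(B_i,\partial I))$ satisfy
\[
\sum_i|B_i|^2/\rho_i^2\le\epsilon_0,\qquad |B_i|/\rho_i\le1/(4C_*) .
\]
For $u\in L^1(I,\R^n)$ with $\|u\|_*<\infty$, define
\[
\mathcal Qu:=u\,\one_{I\setminus\Omega}+\sum_i\frac{\one_{G\cap B_i}}{|G\cap B_i|}\int_{B_i}u .
\]
This function vanishes a.e.\ outside $G\cap I$, and $\|\mathcal Qu\|_1\le\|u\|_1$, $\|\mathcal Qu\|_\infty\le2\|u\|_*$.

The functions $u_i:=(u-\mathcal Qu)\one_{B_i}$ have zero integral, and $\|u_i\|_1\le2\int_{B_i}|u|$. Let $u_i^*$ be given by Lemma \ref{lem43}(ii), and put $\mathcal Pu:=\sum_iu_i^*$. Then
\[
\|\mathcal Pu\|_1\le\tfrac12\|u\|_1,\qquad
\|\mathcal Pu\|_*\le\|\mathcal Pu\|_\infty\le2C_*\epsilon_0\|u\|_*\le\tfrac12\|u\|_*,
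\]
and $u\sim\mathcal Qu+\mathcal Pu$. Iterating, we get $w\sim\sum_{j<q}\mathcal Q\mathcal P^jw+\mathcal P^qw$ for all $q$. The last term tends to $0$ in $L^1$, so $g:=\sum_{j\ge0}\mathcal Q\mathcal P^jw$ has the required properties.
\end{proof}

\section{The regularity of the solutions}

In this section $F$ and $x$ are as in Theorem \ref{th32}. Let $\Sigma$ be the compact set of the points of $[0,T]$ in no neighborhood of which $x|_{[0,T]}$ is Lipschitz. Thus $x'$ is essentially bounded on each compact subset of $[0,T]\setminus\Sigma$. We put
\[
S':=S\cup\{r\},\qquad S^+:=S'\setminus\{0\}.
\]
By (C1) and (C2), both sets are compact and countable.

\begin{lemma}\label{lem61}
Let $I=(a,b)\subset(0,T)$.
\begin{itemize}
\item[(i)] If $g\in L^1(I,\R^n)$ and $g\sim0$, then $h(t):=\int_{-\infty}^tg$ vanishes outside $I$ and satisfies \eqref{eq33}.
\item[(ii)] If $h$ is continuous, vanishes outside $I$ and satisfies \eqref{eq33}, then $F(t,x_t+h_t,\cdot)=F(t,x_t,\cdot)$ for all $t\in[0,T]\setminus(\overline I+S')$.
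\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $h(b)=0$ because $1\in\V$. For $\lambda\in\Lambda$, the function $e^{\lambda t}$ has a primitive in $\V$, and we integrate by parts.

(ii) For such a $t$ we have $h(t-s)=0$ for all $s\in S$. Neither $t$ nor $t-r$ belongs to $\overline I$, so $[t-r,t]$ either contains $I$ or is disjoint from it. In both cases $\int_0^re^{-\lambda s}h(t-s)\,ds=0$ for all $\lambda\in\Lambda$.
\end{proof}

\begin{lemma}\label{lem62}
If $Q$ is a compact interval in $(0,T)\setminus(\Sigma-S^+)$, then $|Q\cap\Sigma|=0$.
\end{lemma}

\begin{proof}
Fix $M>0$. Extend $x'$ by zero outside $[0,T]$, and let $(B_i)$ be given by Lemma \ref{lem22}. By Chebyshev's inequality, $G:=\{|x'|\le4M\}$ satisfies the assumptions of Lemma \ref{lem52}. Put
\[
\kappa:=\max\{|D_3F(t,x_t,v)|:t\in[0,T],\ |v|\le12M\}.
\]
The compact set $(Q+S^+)\cap[0,T]$ is disjoint from $\Sigma$. Using this and (A4), we choose $R\ge12M$ such that $|x'|\le R$ a.e.\ on this set and
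\begin{equation}\label{eq61}
F(t,x_t,v)\ge F(t,x_t,0)+(2\kappa+1)|v|\qquad(t\in[0,T],\ |v|\ge R).
\end{equation}
By Lemma \ref{lem21} there are $\delta,\kappa'>0$ such that
\begin{equation}\label{eq62}
\|D_2F(t,\phi,v)\|\le\kappa'\qquad(t\in[0,T],\ \|\phi-x_t\|_\infty\le\delta,\ |v|\le R).
\end{equation}
None of these constants depends on $m$.

Let $I=(a,a+\ell_m)\subset Q$ with $\Xi_m(a)\le\epsilon_0$, and put $w:=x'\,\one_{I\cap\{|x'|>R\}}$. We have $\|w\|_*\le2M$. Lemma \ref{lem52} gives $g\sim w$, carried by $G\cap I$, with $\|g\|_1\le2\|w\|_1$ and $\|g\|_\infty\le8M$. Set
\[
h(t):=\int_{-\infty}^t(g-w),\qquad y:=x+h .
\]
Then $y\in\A$ by Lemma \ref{lem61}(i), and
\[
\|h\|_\infty\le\|h'\|_1\le3\|w\|_1\le3\int_I|x'| .
\]
The right side tends to $0$ as $m\to\infty$, uniformly in $a$. For large $m$ we thus have $\|h\|_\infty\le\delta$ and $J(x)\le J(y)$.

On $I$, the derivative $y'$ equals $0$ where $|x'|>R$, equals $x'+g$ on $G$, and equals $x'$ elsewhere. By \eqref{eq61} and the definition of $\kappa$,
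\[
\int_0^T\big(F(t,x_t,y')-F(t,x_t,x')\big)dt\le\kappa\|g\|_1-(2\kappa+1)\|w\|_1\le-\|w\|_1 .
\]
Moreover $|y'|\le R$ a.e.\ on $(\overline I+S')\cap[0,T]$. By Lemma \ref{lem61}(ii) and \eqref{eq62},
\[
\int_0^T\big|F(t,y_t,y')-F(t,x_t,y')\big|\,dt\le3\kappa'\,\big|[0,\ell_m]+S'\big|\,\|w\|_1 .
\]
Since $S'$ is compact and null, $|[0,\ell_m]+S'|\to0$. Adding the two inequalities, we find $0\le J(y)-J(x)\le-\frac12\|w\|_1$ as soon as $m$ exceeds a bound independent of $a$. Hence $w=0$, and $I\cap\Sigma=\emptyset$.

Let $Y_m$ be the set of $a\in Q\setminus\Omega$ such that $a+\ell_m\in Q$ and $\Xi_m(a)\le\epsilon_0$. We have shown that $Y_m+\ell_m/2\subset Q\setminus\Sigma$ for large $m$. By Lemma \ref{lem51},
\[
|Q\setminus\Sigma|\ge\limsup_m|Y_m|=|Q\setminus\Omega|\ge|Q|-\|x'\|_1/M .
\]
It remains to let $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th32}]
\emph{The singular set is null.} By Lemma \ref{lem62}, $\Sigma\setminus(\Sigma-S^+)$ is null. Put $s_*:=\min S^+>0$, and suppose that $\Sigma\cap(c,\infty)$ is null for some $c$. Then $(\Sigma-S^+)\cap(c-s_*,\infty)$ is covered by countably many translates of this set, so $\Sigma\cap(c-s_*,\infty)$ is null too. Starting from $c=T$, we obtain $|\Sigma|=0$ in finitely many steps. Hence
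\[
O:=(0,T)\setminus(\Sigma-S')
\]
is open and has full measure.

\emph{The Euler-Lagrange equation.} Let $I$ be an open interval with $\overline I\subset O$. The compact set $W:=(\overline I+S')\cap[0,T]$ is disjoint from $\Sigma$, so $|x'|\le R$ a.e.\ on $W$ for some $R$. Let $h$ be a Lipschitz function which vanishes outside $I$ and satisfies \eqref{eq33}. By Lemma \ref{lem61}(ii), the integrand of $J(x+\epsilon h)$ does not depend on $\epsilon$ outside $W$. In particular, the integrand of \eqref{eq32} vanishes there. On $W$, Lemma \ref{lem21} allows us to differentiate under the integral sign at $\epsilon=0$. This gives \eqref{eq32}.

\emph{The continuity of $x'$.} Now let $I$ have length $\ell_m$ for some $m$; such intervals cover $O$. Let $\nu_t$ be the measure on $[-r,0]$ which represents $D_2F[t]$, and let $\nu$ be the measure on $[-r,T]$ which represents $h\mapsto\int_WD_2F[t]\cdot h_t\,dt$. By (A2), for almost all $t\in W$ the $\nu_t$ belong to one set which is compact, hence separable, in the total variation norm. Their atoms therefore lie in one countable set. It follows that
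\[
\nu(\{c\})=\int_W\nu_t(\{c-t\})\,dt=0\qquad\text{for every }c,
\]
so $P(t):=\nu([-r,t])$ is continuous.

By \eqref{eq32}, Lemma \ref{lem61}(i) and an integration by parts,
\[
\int_I\big(D_3F[t]-P(t)\big)\cdot g(t)\,dt=0\qquad\text{for all }g\in L^\infty(I,\R^n)\text{ with }g\sim0 .
\]
By the Hahn-Banach theorem, each component of $D_3F[\cdot]-P$ belongs to the closure of $\V$ in $L^1(I)$. By Lemma \ref{lem43}(i), the elements of this closure are locally Lipschitz in $I$. Hence $D_3F[t]=p(t)$ a.e.\ in $I$, with $p$ continuous.

By strict convexity, the continuous mapping $(t,v)\mapsto(t,D_3F(t,x_t,v))$ is injective on the compact set $\overline I\times\{|v|\le R\}$. It is thus a homeomorphism onto a closed set. This set contains $(t,p(t))$ for almost all $t\in I$, hence for all $t\in I$. Applying the inverse mapping, we see that $x'$ agrees a.e.\ in $I$ with a continuous function.
\end{proof}

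\section{The construction of singular solutions}

In this section $n=1$ and $\psi=0$. We fix a sequence $(s_i)$ which is dense in $S$, and we define a continuous seminorm $q$ on $\mathcal C$ by
\[
q(\eta)^2:=\sum_i2^{-i}\eta(-s_i)^2+\Big(\int_0^rk(s)\eta(-s)\,ds\Big)^2 .
\]
Its square is of class $C^\infty$, and $q(\eta)=0$ is equivalent to \eqref{eq31}.

Let $\bar x$ vanish on $[-r,0]$ and have a derivative in $L^2(0,T)$, and put $\zeta:=\bar x(T)$. For $x\in\A$ we write $h:=x-\bar x$ and
\[
Z(x):=\{t\in[0,T]:q(h_t)=0\}.
\]
This set is closed, and $h$ vanishes on $Z(x)-S$, hence on $Z(x)$. We put $\mathfrak C_0:=\{\bar x\}$ and, for $j\ge1$,
\[
\mathfrak C_j:=\{x\in\A:\ |x'|\le j\ \text{ a.e.\ on }[0,T]\setminus Z(x)\}.
\]
Neighborhoods are taken relative to $[0,T]$.

\begin{lemma}\label{lem71}
Let $j\ge1$ and $x\in\mathfrak C_j$, and suppose that $\bar x'\ge j+1$ a.e.\ on $[\alpha,\beta]$. Then $|[\alpha,\beta]\setminus Z(x)|\le h(\alpha)-h(\beta)$, and $Z(x)\cap[\alpha,\beta]$ is an interval, possibly empty or reduced to a point.
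\end{lemma}

\begin{proof}
On $[\alpha,\beta]$ we have $h'=0$ a.e.\ in $Z(x)$, and $h'\le-1$ a.e.\ outside $Z(x)$. This gives the inequality. Applied between two points of $Z(x)$, it shows that the open set of intermediate points outside $Z(x)$ is null, hence empty.
\end{proof}

The next proposition reduces the construction of a Lagrangian to a rigidity property of $\bar x$. It uses only the integrability of $k$.

\begin{proposition}\label{prop72}
Let $E\subset[0,T]$ be a nonempty compact set and let $0<\tau\le T$. Assume that for every $j\ge1$:
\begin{itemize}
\item[(a)] $\bar x'\ge j+1$ a.e.\ on a neighborhood of $E$;
\item[(b)] if $x\in\mathfrak C_j$ and $Z(x)$ is a neighborhood of $E$, then $x=\bar x$ on $[0,\tau]$.
\end{itemize}
Then there is a smooth Tonelli Lagrangian with memory $(S,k)$ for which $J(\bar x)<\infty$ and assertions {\rm (ii)} and {\rm (iii)} of Theorem \ref{th33} hold.
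\end{proposition}

\begin{proof}
Let $E^\delta:=\{t\in[0,T]:\dist(t,E)\le\delta\}$. Choose $\delta_j\in(0,T]$ such that $\delta_{j+1}\le\delta_j/2$ and $\bar x'\ge j+1$ a.e.\ on $E^{\delta_j}$. We give $\A$ the uniform topology and consider the open sets
\[
U_0:=\A,\qquad U_j:=\{x\in\A:\ |h|<\delta_j/4\ \text{ on }E^{\delta_j}\cup[0,\tau]\}\quad(j\ge1).
\]
We claim that
\begin{equation}\label{eq71}
\mathfrak C_j\cap\overline{U_j}\subset U_{j+1}\qquad(j\ge0).
\end{equation}
This is clear for $j=0$. Let $j\ge1$, $x\in\mathfrak C_j\cap\overline{U_j}$, $c\in E$, and $[\alpha,\beta]:=[c-\delta_j,c+\delta_j]\cap[0,T]$. By Lemma \ref{lem71}, $Z(x)\cap[\alpha,\beta]$ is a nonempty interval which omits at most a length $\delta_j/2$ of $[\alpha,\beta]$. Since $h(0)=h(T)=0$, the same lemma shows that this interval reaches $\alpha$ if $\alpha=0$, and reaches $\beta$ if $\beta=T$. Thus $Z(x)\supset E^{\delta_j/2}$. Together with (b), this gives $h=0$ on $E^{\delta_{j+1}}\cup[0,\tau]$, which proves \eqref{eq71}.

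Let $\chi\in C^\infty(\R,[0,1])$ be equal to $0$ on $(-\infty,2]$ and to $1$ on $[4,\infty)$. For $\epsilon>0$, choose $y^\epsilon\in C^\infty(\R)$ with $q(y^\epsilon_t-\bar x_t)\le\epsilon$ for all $t\in[0,T]$, and put
\[
G_\epsilon(t,\phi):=\chi\big(\epsilon^{-2}q(\phi-y^\epsilon_t)^2\big).
\]
This function is $C^\infty$. It vanishes near each point $(t,\bar x_t)$, and it equals $1$ when $q(\phi-\bar x_t)\ge3\epsilon$. Let $\Theta_0:=1$. For $j\ge1$, let $\Theta_j\ge0$ be a convex $C^\infty$ function on $\R$ whose zero set is $[-j,j]$.

Put $c_0:=1+\frac12\|\bar x'\|_2^2$ and $\mathfrak K:=\{x\in\A:\frac12\|x'\|_2^2\le c_0\}$. This set is compact, and on it uniform convergence implies weak convergence of the derivatives. By Lemma \ref{lem24}, the functionals
\[
J_{j,\epsilon}(x):=\int_0^TG_\epsilon(t,x_t)\,\Theta_j(x'(t))\,dt
\]
are lower semicontinuous on $\mathfrak K$. If $x\notin\mathfrak C_j$, then $J_{j,\epsilon}(x)>0$ for small $\epsilon$.

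By \eqref{eq71}, the compact set $\mathfrak K_j:=(\mathfrak K\cap\overline{U_j})\setminus U_{j+1}$ is disjoint from $\mathfrak C_j$. It is therefore covered by finitely many of the relatively open sets $\{J_{j,\epsilon}>0\}$, and the sum of the corresponding functionals has a positive lower bound on it. A large multiple $H_j$ of the sum of the corresponding $G_\epsilon$ thus satisfies
\begin{equation}\label{eq72}
\int_0^TH_j(t,x_t)\,\Theta_j(x'(t))\,dt>c_0\qquad(x\in\mathfrak K_j).
\end{equation}
We define
\[
F(t,\phi,v):=\frac{v^2}2+\sum_{j\ge0}H_j(t,\phi)\,\Theta_j(v).
\]
The sum is finite when $v$ stays in a bounded set. Hence $F$ is a smooth Tonelli Lagrangian with memory $(S,k)$. It satisfies (iii), and $J(\bar x)=c_0-1$.

If $J(x)\le c_0$, then $x\in\mathfrak K$, and by \eqref{eq72} $x$ belongs to no $\mathfrak K_j$. By induction, $x\in U_j$ for all $j$. Hence $x=\bar x$ on $[0,\tau]$.
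\end{proof}

We now construct the derivative of $\bar x$.

\begin{lemma}\label{lem73}
Let $E\subset[0,T]$ be a compact null set. There is a lower semicontinuous function $w:[0,T]\to[0,\infty]$ which belongs to $L^2$, is infinite on $E$, and is essentially unbounded on every interval. If {\rm (C3)} fails, $w$ can be chosen so that there are no interval $(a,b)\subset[0,T]$ and no $u\in L^\infty(a,b)$ with
\begin{equation}\label{eq73}
\int_a^b\big(w(t)-u(t)\big)e^{\lambda t}\,dt=0\qquad(\lambda\in\Lambda).
\end{equation}
\end{lemma}

\begin{proof}
We take $w:=\sum_{j\ge1}j\,\one_{O_j}$, where the $O_j$ are open neighborhoods of $E$ with $j^2|O_j|\le4^{-j}$. Such a function is lower semicontinuous, belongs to $L^2$, and is infinite on $E$. Choosing the $O_j$ dense proves the first assertion.

This choice also proves the second assertion when $\Lambda$ has a finite accumulation point. Indeed, the left side of \eqref{eq73} is an entire function of $\lambda$, so \eqref{eq73} would force $w=u$ a.e.\ on $(a,b)$.

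Assume now that $\Lambda$ is locally finite and that (C3) fails. By the pigeonhole principle, for all $N$ and $\epsilon>0$ there are arbitrarily large $R$ such that $[R,(1+\epsilon)R]$ contains $N$ points of $\Lambda$. The mapping $\alpha\mapsto e^{-\alpha s}$ is smooth from $[1,2]$ into $L^1(0,\infty)$. Its divided differences of order $i$, at distinct nodes of $[1,1+\epsilon]$, therefore tend to $(-s)^ie^{-s}/i!$ as $\epsilon\to0$, uniformly in the nodes. The functions $s^ie^{-s}$ span a dense subspace of $L^1(0,\infty)$, because a bounded function orthogonal to all of them has a Laplace transform which vanishes to infinite order at $1$. Consequently:
\begin{itemize}
\item[$(*)$] given finitely many elements of $L^1(0,\infty)$ and $\eta>0$, there are arbitrarily large $R$ such that all of them are within $\eta$ of $\operatorname{span}\{e^{-\lambda s/R}:\lambda\in\Lambda\}$.
\end{itemize}

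We choose the sets $O_j$ and auxiliary constants $K_j$ by induction, with $K_0:=1$. At step $j$, fix a large integer $N$, and put $\varphi_l:=N\one_{[l/N,(l+1)/N]}$ for $0\le l<N$. By $(*)$ there are $R\ge j$ and functions $f_l$ in the above span with $\|f_l-\varphi_l\|_1\le j^{-2}$. Let $O_j$ be the union of
\[
\{t\in[0,T]:\dist(Rt,\Z)<1/N\}
\]
and of a small open neighborhood of $E$. The displayed set has measure at most $2(T+2)/N$, whatever the value of $R\ge1$. Hence $N$ and the neighborhood can be chosen so that
\[
j^2|O_j|\le4^{-j}/\max\{K_0,\dots,K_{j-1}\}.
\]
Finally, put $K_j:=R\max_l\sup_{s\ge0}|f_l(s)|$.

Suppose that \eqref{eq73} holds. Take $j\ge1/(b-a)$, and use the notation of step $j$. Choose $l$ such that $[l/N,(l+1)/N]$ contains the fractional part of $Rb$. The function $\varphi(t):=R\varphi_l(R(b-t))$ is nonnegative, has integral $1$, and vanishes a.e.\ outside $O_j\cap(a,b)$. The function $f(t):=Rf_l(R(b-t))$ is a linear combination of the $e^{\lambda t}$, $\lambda\in\Lambda$. On $(a,b)$ it satisfies $|f|\le K_j$ and $\|f-\varphi\|_1\le j^{-2}$. Since $\sum_{i\le j}i\,\one_{O_i}\le j^2$, we obtain
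\[
2\|u\|_\infty\ge\int_a^buf=\int_a^bwf\ge j-1-K_j\sum_{i>j}i\,|O_i|\ge j-2 .
\]
This is impossible for large $j$. Taking $u=w$, we see also that $w$ is essentially bounded on no interval.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th33}]
In each case we choose a compact null set $E$, take $w$ from Lemma \ref{lem73}, and set $\bar x(t):=\int_0^tw$ for $t\ge0$. Assertion (i) and condition (a) of Proposition \ref{prop72} then hold, and it remains to verify condition (b). So let $x\in\mathfrak C_j$, $j\ge1$, be such that $Z:=Z(x)$ is a neighborhood of $E$.

\emph{Case 1: {\rm (C1)} fails.} Then $S$ contains a nonempty perfect set. By Lemma \ref{lem23} there is a closed null set $N$ with $N-S=\R$. Take $E:=N\cap[0,T]$. Then $[0,T-r]\subset E-S\subset Z-S$, so $h=0$ on $[0,T-r]$.

\emph{Case 2: {\rm (C2)} fails.} Take $E:=\{T\}$, and let $c<T$ be the least number such that $[c,T]\subset Z$. Suppose $c>0$, and choose $s\in S$ with $0<s<\min\{c,T-c\}$. Then $h$ vanishes on $[c-s,T-s]\cup[c,T]=[c-s,T]$, so $x'=w$ a.e.\ there. But $|x'|\le j$ a.e.\ outside the closed set $Z$, and $w$ is essentially unbounded on every interval. Hence $[c-s,T]\subset Z$, a contradiction. Thus $c=0$ and $x=\bar x$.

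\emph{Case 3: {\rm (C3)} fails.} Choose $0=t_0<t_1<\dots<t_p=T$ with $t_i-t_{i-1}\le r$, and take $E:=\{t_1,\dots,t_p\}$. We prove by induction that $h=0$ on $[-r,t_i]$. This is true for $i=0$. Assume it for $i-1$, and let $Y$ be the closed set of the $t\in[t_{i-1},t_i]$ such that
\[
h(t)=0,\qquad\int_{t_{i-1}}^te^{\lambda s}h(s)\,ds=0\quad(\lambda\in\Lambda).
\]

We claim that $Y$ contains every interval $(\alpha,\beta)\subset Z\cap[t_{i-1},t_i]$. For $t\in(\alpha,\beta)$ we have $h=0$ on $[\alpha,t]$ and on $[t-r,t_{i-1}]$, so that
\begin{equation}\label{eq74}
0=\int_0^rk(s)h(t-s)\,ds=\int_{t_{i-1}}^\alpha k(t-s)h(s)\,ds .
\end{equation}
The last integral equals $\int e^{-\lambda(t-\alpha)}\Phi(\lambda)\,d\mu(\lambda)$, where
\[
\Phi(\lambda):=\int_{t_{i-1}}^\alpha e^{-\lambda(\alpha-s)}h(s)\,ds
\]
is bounded and continuous on $[0,\infty)$. It is analytic in $t>\alpha$, so it vanishes for all $t>\alpha$. By the uniqueness of the Laplace transform, $\Phi=0$ $\mu$-a.e., and by continuity $\Phi=0$ on $\Lambda$. This proves the claim. In particular $t_i\in Y$, and clearly $t_{i-1}\in Y$.

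Suppose that $(a,b)$ is a component of $[t_{i-1},t_i]\setminus Y$. By Lemma \ref{lem71}, $Z$ meets each component of the open set $\{w>j+1\}$ in an interval. By the claim, the interior of this interval does not meet $(a,b)$. Hence $Z\cap\{w>j+1\}\cap(a,b)$ is at most countable. Since $x'=w$ a.e.\ on $Z$, and $|x'|\le j$ a.e.\ outside $Z$, we get $|x'|\le j+1$ a.e.\ on $(a,b)$.

On the other hand $a,b\in Y$, so an integration by parts gives $\int_a^bh'(t)e^{\lambda t}dt=0$ for all $\lambda\in\Lambda$. This is \eqref{eq73} with the bounded function $u=x'$, which is impossible. Hence $Y=[t_{i-1},t_i]$, and the induction is complete.
\end{proof}

\begin{remark}
For the general functionals of \cite{BK}, that is for $S=[0,r]$, one can prescribe the solution. Let $\tau<r$, and let $\xi$ be any function on $[0,\tau]$ with $\xi(0)=0$ and a derivative in $L^2$. Extend it to a function $\bar x$ which satisfies condition (a) of Proposition \ref{prop72} for $E=\{r\}$. Condition (b) holds because $[0,\tau]\subset E-S$. Hence there is a smooth Tonelli Lagrangian for which every solution of $(P)$ equals $\xi$ on $[0,\tau]$.
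\end{remark}

\section{Proof of the main result}

Assertion (a) implies (b), because $(P)$ has a solution and an open set of full measure is dense.

Suppose that (c) fails. For $n=1$, consider the problem given by Theorem \ref{th33}. Each of its solutions satisfies $J(x)\le J(\bar x)$, hence coincides with $\bar x$ on $[0,\tau]$, and so is Lipschitz on no subinterval of $[0,\tau]$. For $n\ge2$, we apply this Lagrangian to the first coordinate and add $\frac12(v_2^2+\dots+v_n^2)$. The first coordinate of any solution then solves the scalar problem. Thus (b) fails, which shows that (b) implies (c).

Finally, suppose that (c) holds, and let $F$ be a Tonelli Lagrangian with memory $(S,k)$. By Fubini's theorem,
\[
\int_0^rk(s)\phi(-s)\,ds=\int_\Lambda\Big(\int_0^re^{-\lambda s}\phi(-s)\,ds\Big)d\mu(\lambda).
\]
Hence $F$ satisfies the assumptions of Theorem \ref{th32}, and (a) follows. This completes the proof of Theorem \ref{th31}. \qed

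\end{document}
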